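# Optimizing Concave Non-decomposable Measures for the Price of One Linear Objective and One Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the stochastic oracle complexity of training a smooth nonconvex model, such as a deep network, on a concave function of its true positive and true negative rates. The goal is a model and a pair of class weights for which the weighted gradient has norm at most $\epsilon$ and the weights have Fenchel gap at most $\delta$. For every Lipschitz concave measure under which the perfect classifier is optimal, we show that $\tilde O(\epsilon^{-3}+\delta^{-2})$ oracle calls suffice. The measure need not be smooth. For all $\delta\ge\epsilon^2$, the cost splits into $\tilde O(\epsilon^{-3})$ stochastic gradients, the price of training on a single decomposable loss, and $\tilde O(\delta^{-2})$ stochastic values, the price of evaluating a single model. Up to logarithms, the second count is optimal for all algorithms and the first for zero-respecting ones. The proof rests on a structure theorem for convex functions of two variables.

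## 1 Introduction

Classifiers for imbalanced data are often judged by a concave function of their true positive rate (TPR) and true negative rate (TNR), such as the smaller of the two. Training on such a measure involves two tasks. The model must be fitted to a class-weighted objective, and the class weights must match the rates that the model achieves. Existing methods keep the weights accurate by tracking the rates throughout training. When the measure has kinks, this tracking dominates their cost.

Sanyal et al. [8] proposed the primal-dual method DUPLE for this problem. Their main theorem gives a weighted gradient of norm $\epsilon$ after $\tilde O(\epsilon^{-2})$ full-batch iterations. With the mini-batch error that they state, this amounts to $\tilde O(\epsilon^{-4})$ samples. The theorem does not certify that the weights suit the returned model. It also needs a smooth link function, which excludes both concave measures in their experiments.

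We show that the rates need not be tracked accurately, and that the costs of the two tasks add.

**Our Contributions**

1. We give an algorithm, DUST, that certifies both the model and the weights, and allows nonsmooth links. It makes $\tilde O(\epsilon^{-3}+\delta^{-2})$ oracle calls for every $\epsilon$ and $\delta$ (Theorem 1).
2. For $\delta\ge\epsilon^{3/2}$, such a measure therefore costs no more than a decomposable loss, up to logarithms.
3. For $\delta\ge\epsilon^2$, DUST uses $\tilde O(\epsilon^{-3})$ gradients and $\tilde O(\delta^{-2})$ values. The endpoint $\delta=\epsilon^2$ gives Moreau stationarity. There the best earlier value count known to us is $O(\epsilon^{-5})$ [10, 13], and we save a factor $1/\epsilon$ with the same gradient count, up to logarithms.
4. We prove matching lower bounds for the two counts separately (Theorem 2).

These results concern oracle calls. DUST also solves planar geometric problems involving the known link, and we do not bound the running time of those computations. We report no experiments.

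## 2 Related Work

Narasimhan, Kar and Jain [7] developed stochastic primal-dual updates for concave measures with linear models, and Sanyal et al. [8] carried them over to deep networks. The strongest later guarantees come from two more general lines of work.

1. **Composite optimization.** Zhang and Xiao [13] and Tran-Dinh, Pham and Nguyen [10] minimize a Lipschitz convex function of a smooth expectation. They make the prox-linear residual at most $\epsilon$ using $O(\epsilon^{-5})$ values and $O(\epsilon^{-3})$ Jacobians. This residual is equivalent, up to constants, to the gradient of the Moreau envelope [3]. For a smooth outer function, both counts are $O(\epsilon^{-3})$ [13]. Wu and Grimmer [11] give high-probability bounds under operator-norm assumptions.
2. **Nonconvex-concave minimax optimization.** Recent methods reach Moreau stationarity in $O(\epsilon^{-6})$ calls [12]. The same rate holds for compositional games with small dual noise [14]. Song and Xu [9] prove an $\Omega(\epsilon^{-6})$ bound for zero-respecting methods, using a high-dimensional dual variable.

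These works allow any number of inner or dual coordinates. Our improvement uses the fact that binary classification has two.

Several of our ingredients are borrowed. The primal step is a trust-region step on a linearized composite model [5]. The Jacobian estimator uses recursive and nested variance reduction [4, 15] and robust mean estimation [6]. Charging irregular scales to a monotone quantity is the idea behind quantitative stratification [2]. The gradient lower bound is a reduction to Arjevani et al. [1]. To our knowledge, the surrogate construction, its use in place of accurate tracking, and the additive bound are new.

## 3 Problem Setting

A model $w\in\mathbb R^d$ has expected rewards $P(w)$ on positives and $N(w)$ on negatives. These are the smooth surrogates for TPR and TNR used in [8]. We write
$$g=(P,N):\mathbb R^d\to S:=[0,1]^2,$$
and assume no convexity or concavity of $g$. Norms are Euclidean or Frobenius. The closed planar disc of radius $r$ about the origin is $D(r)$.

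Every oracle call draws a fresh sample $\xi$.

- A *value call* returns an unbiased estimate of $g(w)$ with variance at most $\sigma_0^2$.
- A *gradient call* returns an unbiased estimate $G(w,\xi)$ of the Jacobian $\nabla g(w)$ at one or two points. It satisfies
$$\mathbb E|G(w,\xi)-\nabla g(w)|^2\le\sigma^2,\qquad \mathbb E|G(w,\xi)-G(w',\xi)|^2\le L^2|w-w'|^2 .$$

In particular, $\nabla g$ is $L$-Lipschitz. We take $L,\sigma,\sigma_0\ge1$.

### 3.1 Performance Measures

The measure is $\mathcal P(w)=\Psi(g(w))$. We assume that the link $\Psi:S\to\mathbb R$ is concave and 1-Lipschitz, and that it attains its maximum at a boundary point $u^*$ of $S$. The last condition holds whenever the perfect classifier $(1,1)$ is optimal. Monotonicity is not required. After scaling, all of the following links qualify.

| Name | $\Psi(P,N)$ |
|---|---|
| Min | $\min\{P,N\}$ |
| Q-mean | $1-\sqrt{((1-P)^2+(1-N)^2)/2}$ |
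| H-mean | $2PN/(P+N)$ |
| Negative KLD, additively smoothed | a concave function of $pP+(1-p)(1-N)$, where $p$ is the class prior |

### 3.2 Stationarity

**Definition 1.** A pair $(w,\alpha)$ with $\alpha\in D(1)$ is *$(\epsilon,\delta)$-stationary* if
$$|\nabla g(w)^\top\alpha|\le\epsilon\qquad\text{and}\qquad \Psi(v)\le\Psi(g(w))+\alpha\cdot(v-g(w))+\delta\quad\text{for all }v\in S .$$

The first condition is the one studied in [8]. The second bounds the Fenchel gap of the weights. Together they imply, for every $w'$,
$$\mathcal P(w')\le \mathcal P(w)+\delta+\epsilon|w'-w|+\tfrac L2|w'-w|^2 .$$
Take $\delta=\epsilon^2/L$ and let $\hat w$ maximize $\mathcal P-L|\cdot-w|^2$. The last inequality gives $2L|\hat w-w|\le6\epsilon$, so the Moreau envelope of $-\mathcal P$ has gradient norm at most $6\epsilon$ at $w$.

## 4 Deep Optimization Algorithms

### 4.1 DUST: A Technique for Nonsmooth Concave Performance Measures

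We work with a convex loss $f$ on $\mathbb R^2$ that is within $\delta/2$ of $\Psi(u^*)-\Psi$ on $S$. For a convex function $F$ with conjugate $F^*$, put
$$\operatorname{gap}_F(\beta,u)=F(u)+F^*(\beta)-\beta\cdot u .$$

DUST measures the rates coarsely and then updates its estimate $u$ from Jacobians alone. The error $e=g(w)-u$ may be far larger than $\delta$. This raises three difficulties.

1. A model that looks stationary at $u$ need not be stationary at $u+e$.
2. Trying different values of $e$ changes the objective and can undo earlier progress.
3. Checking one candidate costs about $\delta^{-2}$ values, so only polylogarithmically many checks are affordable.

DUST handles them as follows.

1. It keeps a convex set $E$ of possible errors. When descent stalls, it saves a checkpoint and cuts from $E$ a cap of errors for which that checkpoint is a solution.
2. It descends a surrogate $F_E$ whose total change under these cuts is small.
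3. It defers all checks until $E$ is empty, and then locates a solution by binary search.

The range of $f$ is divided into *bands* $[c-h,c]$ with $h\ge\delta$. Each band has a measurement accuracy $\rho\le h/20$ (Appendix A.1). Call $u$ *admissible* for the band if $\operatorname{dist}(u,S)\le\rho$ and $|f(u)-c|\le2h$. Write $s_E(n)=\max_{e\in E}n\cdot e$.

**Definition 2 (Surrogate).** A surrogate for a band is a family of convex 1-Lipschitz functions $F_E$, indexed by the nonempty compact convex sets $E\subseteq D(\rho)$, with the following properties.

- **(S1)** There is a functional $V(E)=\sum_j\omega_js_E(n_j)$, with unit vectors $n_j$ and weights $\omega_j\ge0$ satisfying $\rho\sum_j\omega_j\le h/20$, such that $|F_E-F_{E'}|\le V(E')-V(E)$ whenever $E\subseteq E'$.
- **(S2)** If $f(u)\ge c-3h$, then $\min\{f(u),c+3h\}-h/20\le F_E(u)\le f(u)+h/20$.
- **(S3)** Each admissible $u$ has a unit vector $n=n(u)$ such that, for all $E$ and all $e\in D(\rho)$ with $|n\cdot e-s_E(n)|\le9\delta$,
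$$\operatorname{gap}_{F_E}(\beta,u)\le\delta\ \Longrightarrow\ \operatorname{gap}_f(\beta,u+e)\le C\delta .$$
Here $C$ is an absolute constant.

In each band, set $a=\epsilon\rho/(28h)$ and $\zeta=\min\{\delta/\epsilon,\ a/(4L)\}$.

> **Algorithm 1. DUST: Dual Uncertainty-Set Trimming**
>
> Set $w\leftarrow w^0$ and construct the bands. For each band $[c-h,c]$, from the top down:
>
> 1. Let $u$ estimate $g(w)$ to accuracy $\rho/2$. Set $E\leftarrow D(\rho/2)$.
> 2. While $f(u)>c-h-\rho$:
>    - Let $J$ be within $a$ of $\nabla g$ throughout the ball of radius $\zeta$ about $w$ (Appendix A.2).
>    - Let $\Delta$ be the shortest minimizer of $F_E(u+J\Delta)$ over $|\Delta|\le\zeta$.
>    - **Move.** If $F_E(u+J\Delta)\le F_E(u)-\epsilon\zeta/2$, set $w\leftarrow w+\Delta$, $u\leftarrow u+J\Delta$ and $E\leftarrow E+D(2a\zeta)$.
>    - **Cut.** Otherwise, let $\beta$ minimize $\operatorname{gap}_{F_E}(\beta,u)+\zeta|J^\top\beta|$. Put $n=n(u)$ and $b=s_E(n)$. Save the checkpoint $(w,u,\beta,n,b,E)$, and set $E\leftarrow\{x\in E:n\cdot x\le b-\delta\}$.
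>    - If $E$ is empty, select one of this band's checkpoints by Lemma 7 and return its $(w,-\beta)$.
>
> If every band is crossed, return $(w,0)$.

Our main guarantee is proved in Appendices A and B.

**Theorem 1.** *Let $\Psi$ be as in Section 3.1, and let $\epsilon,\delta,\tau\in(0,1/2]$. Run DUST with $\delta$ divided by a suitable absolute constant. With probability at least $1-\tau$, it returns an $(\epsilon,\delta)$-stationary pair $(w,\alpha)$ with $\mathcal P(w)\ge\mathcal P(w^0)-\delta$, using*
$$\tilde O\!\left(\frac{L\sigma}{\epsilon^3}+\frac{\sigma^2}{\epsilon^2\sqrt\delta}\right)\ \text{gradient calls}\qquad\text{and}\qquad \tilde O\!\left(\frac{\sigma_0^2}{\delta^2}\right)\ \text{value calls}.$$
*The hidden factors are polynomial in $\log(L\sigma/(\epsilon\delta\tau))$ and do not depend on $\Psi$ or $d$.*

Fix $L,\sigma,\sigma_0$. The gradient count is then $\tilde O(\epsilon^{-3})$ for $\delta\ge\epsilon^2$. Since $\epsilon^{-2}\delta^{-1/2}\le\epsilon^{-3}+\delta^{-3/2}$, the total is always $\tilde O(\epsilon^{-3}+\delta^{-2})$.

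For smooth links, the condition on $u^*$ can be dropped (Appendix A.5). We leave open the case of nonsmooth links that are maximized only in the interior of $S$.

### 4.2 Optimality of the Two Counts

An algorithm is *zero-respecting* [1] if its queries and output are supported on coordinates in which some earlier stochastic gradient was nonzero. DUST started at $0$ is zero-respecting. The next result is proved in Appendix C.

**Theorem 2.** *Let $\Psi=\min\{P,N\}$ and $L=\sigma=\sigma_0=2$, and let $\epsilon,\delta$ be below a small absolute constant. Suppose that, on every instance, an algorithm returns with probability at least $3/4$ an $(\epsilon,\delta)$-stationary pair with $\mathcal P(w)\ge\mathcal P(0)-\delta$. In the worst case:*

1. *It needs $\Omega(\delta^{-2})$ value calls, even if exact Jacobians are free.*
2. *If it is zero-respecting, it needs $\Omega(\epsilon^{-3})$ gradient calls, even if exact values are free.*

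## A Proof of Theorem 1

All constants in $O(\cdot)$ are absolute. We prove the guarantees with $O(\delta)$ in place of $\delta$. Rescaling $\delta$ then gives the theorem.

### A.1 The Loss and Its Bands

Let
$$f_0(u)=\min_{v\in S}\{\Psi(u^*)-\Psi(v)+|u-v|\}.$$
This function is convex and 1-Lipschitz, equals $\Psi(u^*)-\Psi$ on $S$, and dominates $\operatorname{dist}(\cdot,S)$. Convolve it with a smooth symmetric probability density supported in $D(\delta/6)$ to obtain $f_1\ge f_0$, and set
$$f(u)=(1-\delta/6)f_1(u)+(\delta/6)\sqrt{1+|u|^2}.$$
Then $f$ is positive, smooth and 1-Lipschitz, with $\nabla^2f\succ0$. Also $f\ge\frac12\operatorname{dist}(\cdot,S)$, and $|f-f_0|\le\delta/2$ on $S$. In particular, $f(u^*)\le\delta/2$.

If $\operatorname{gap}_f(\beta,g(w))=O(\delta)$, then $\alpha=-\beta$ satisfies the second condition of Definition 1 with tolerance $O(\delta)$.

Estimate $g(w^0)$ by $u^0$ to accuracy $\delta$, and put $c_0=f(u^0)+\delta$. Thus $\delta<c_0\le3$ and
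$$f(g(w^0))\le c_0\le f(g(w^0))+2\delta. \tag{1}$$

Let $\hat\theta$ be the unit vector at angle $\theta$, measured from the outward normal of a side of $S$ containing $u^*$. For $y\ge\delta$, let $x(\theta,y)$ be the point of $\{f=y\}$ with outward normal $\hat\theta$. Define $R$, $\lambda$ and $H$ by
$$\nabla f(x(\theta,y))=R(\theta,y)\hat\theta,\qquad \lambda=1/R\ge1,\qquad H(\theta,y)=\hat\theta\cdot x(\theta,y).$$
Then $H(\cdot,y)$ is the support function of $\{f\le y\}$. It is concave in $y$, with $\partial_yH=\lambda$. Hence $R$ is nondecreasing in $y$.

Let $\nu$ be the measure on $[\delta,c_0]$ with a unit atom at each endpoint and with density
$$\int_0^{2\pi}\big(\partial_y\log R+(\partial_\theta R)^2\big)\,d\theta .$$

**Lemma 3.** *The total mass of $\nu$ is $\|\nu\|=O(\log(1/\delta))$.*

*Proof.* The convex set $\{f\le c_0\}$ has diameter $O(1)$. Convexity and $f(u^*)\le\delta/2$ give $R(\theta,\delta)=\Omega(\delta)$. Since $R\le1$, the first term integrates to $O(\log(1/\delta))$.

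For the second term, let $f_{nn},f_{nt},f_{tt}$ be the Hessian entries in the normal and tangent frame of a level curve. Then $d\theta\,dy=f_{tt}\,du$ and $\partial_\theta R=Rf_{nt}/f_{tt}$. Therefore
$$(\partial_\theta R)^2\,d\theta\,dy=R^2\frac{f_{nt}^2}{f_{tt}}\,du\le f_{nn}\,du\le\operatorname{tr}\nabla^2f\,du .$$
By the divergence theorem, the integral is at most the perimeter of $\{f\le c_0\}$, which is $O(1)$. ∎

Cover $[\delta,c_0]$, from the top down, by consecutive *windows* of length $\sqrt\delta$. Let $W^+$ be the window $W$ extended by $4\sqrt\delta$ at each end, and set
$$T=T_W=\big(1+\nu(W^+)/\sqrt\delta\big)^{1/2}.$$
The extended windows have bounded overlap, so
$$\sum_WT_W^2=O\big(\delta^{-1/2}\log(1/\delta)\big). \tag{2}$$

For an interval $[c-h,c]\subseteq W$, put
$$\rho=\frac h{C_0T},\qquad\eta=\frac\delta\rho,$$
where the absolute constant $C_0\ge20$ is fixed in Appendix B.2. Call the interval *short* if $\eta\ge10^{-4}$. Call it *calm* if it is not short and
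$$\nu([c-t,c+t])\le\eta^2t/h\qquad\text{for all }t\ge h. \tag{3}$$

Starting from the windows, repeatedly bisect every interval that is neither short nor calm. The *bands* are the resulting intervals with $c>\delta$. A bisected interval has $h\ge\rho>10^4\delta$, so every band has $\delta\le h\le\sqrt\delta$. Because of the atoms, a calm band satisfies
$$\delta+h/\eta^2\le c\le c_0-h/\eta^2. \tag{4}$$

**Lemma 4.** $\sum_{\text{bands}}\rho^{-2}=O(\delta^{-2}\log^3(1/\delta))$.

*Proof.* By (2), the windows contribute $O(\delta^{-3/2}\log(1/\delta))$. Every other band is half of a bisected interval. So it suffices to show that $\sum\eta^2=O(\log^3(1/\delta))$ over the bisected intervals.

Group these intervals by $h$ and by the dyadic range of $\eta\in[\sqrt\delta,1]$. There are $O(\log^2(1/\delta))$ groups, and the intervals in one group have disjoint interiors.

Suppose (3) fails at $t$. Then every $y\in[c-h,c]$ satisfies
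$$\frac{\nu([y-2t,y+2t])}{4t}>\frac{\eta^2}{4h}.$$
By the Hardy–Littlewood inequality, the set where some centered average of $\nu$ exceeds $\Lambda$ has length $O(\|\nu\|/\Lambda)$. A group therefore contains $O(\|\nu\|/\eta^2)$ intervals and contributes $O(\|\nu\|)$. Lemma 3 finishes the proof. ∎

**Proposition 5.** *Every band has a surrogate.*

For a short band, take $F_E=f$, $V=0$ and any $n(u)$. Property (S3) holds because shifting the point by $e$ changes the gap by at most $2\rho=O(\delta)$. Calm bands are treated in Appendix B.

### A.2 The Estimates

A mean with variance at most $s^2$ can be estimated to accuracy $r$, with failure probability $\tau'$, from $O((1+s^2/r^2)\log(1/\tau'))$ samples. One splits the samples into groups and returns the group mean whose median distance to the others is smallest [6]. All our estimates use this procedure with fresh samples. Until Appendix A.5, we assume that they all succeed.

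The accuracy $a=\epsilon/(28C_0T)$ is constant within a window. Let the *anchor* $x_0$ be the window's first iterate. An iterate becomes the next anchor when it is farther than $a/(4L)$ from the latest one. Consecutive anchors are then within $a/(2L)$ of each other. An estimate $J_i$ of $\nabla g(x_i)$ with error at most $a/2$ can serve as $J$ until the next anchor.

Put $m=\lceil\log_2(\sigma/a)\rceil$ and form $J_i$ as follows.

- If $2^m$ divides $i$, estimate $\nabla g(x_i)$ directly.
- Otherwise, let $2^l$ be the largest power of two dividing $i$. Add to $J_{i-2^l}$ an estimate of $\nabla g(x_i)-\nabla g(x_{i-2^l})$.

Each $J_i$ is a sum of at most $m+1$ estimates, so accuracy $a/(2m+2)$ for each suffices. A sampled difference at level $l$ has variance at most $4^la^2$, so its estimate costs $\tilde O(4^l)$ calls. At most $k/2^l$ of the indices $1,\dots,k$ have level $l$. Serving $x_0,\dots,x_k$ thus costs
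$$\tilde O(\sigma^2/a^2+k\sigma/a) \tag{5}$$
gradient calls.

### A.3 Crossing One Band

**Lemma 6.** *Suppose that $f(g(w))\le c$ when a band is entered. Then:*

1. *The band has at most $7h/(\epsilon\zeta)$ moves and $O(1/\delta)$ cuts.*
2. *Throughout the band, $E\subseteq D(\rho)$ and $e=g(w)-u\in D(\rho)$.*
3. *At each checkpoint, $u$ is admissible, $f(u)\le c+h/4$, $\operatorname{gap}_{F_E}(\beta,u)\le\delta$ and $|\nabla g(w)^\top\beta|\le\epsilon$.*
4. *If the while loop ends without returning, then $f(g(w))\le c-h$.*

*Proof.* A move changes $e$ by at most $a\zeta$ and enlarges $E$ by $D(2a\zeta)$. Hence claim 2 holds as long as the number $k$ of moves satisfies $k\zeta\le7h/\epsilon$.

Consider the potential $\Pi=F_E(u)+V(E)$. By (S1), a cut that leaves $E$ nonempty does not increase $\Pi$. A move lowers $F_E(u)$ by at least $\epsilon\zeta/2$. The enlargement then adds at most $4a\zeta\sum_j\omega_j\le\epsilon\zeta/4$ to $\Pi$.

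We have $|V|\le h/20$. If the loop is entered, (S2) shows that initially $\Pi\le c+3h/20$. So whenever the loop condition holds after $k$ moves,
$$\min\{f(u),c+3h\}\le\Pi+h/10\le c+h/4-k\epsilon\zeta/4 .$$
Since $f(u)>c-21h/20$, it follows that $u$ is admissible, $f(u)\le c+h/4$ and $k\zeta\le6h/\epsilon$. One more move keeps $k\zeta\le7h/\epsilon$, because $\zeta\le h/\epsilon$. By induction, claim 2 and the bound on moves hold throughout. Claim 4 follows from claim 2.

Fenchel duality gives
$$F_E(u)-\min_{|\Delta|\le\zeta}F_E(u+J\Delta)=\min_\beta\{\operatorname{gap}_{F_E}(\beta,u)+\zeta|J^\top\beta|\}.$$
At a checkpoint, this quantity is below $\epsilon\zeta/2\le\delta$. Together with $a\le\epsilon/2$, this proves claim 3.

Finally, a cut that leaves $E$ nonempty lowers $s_E(n)$ by at least $\delta$. Support functions of subsets of $D(\rho)$ are $\rho$-Lipschitz. The cut therefore lowers the nonnegative quantity $\int_0^{2\pi} s_E(\hat\theta)\,d\theta$ by $\Omega(\min\{\delta,\delta^2/\rho\})$. The initial value of this integral plus all its increases is at most $2\pi\rho$. So there are $O(1+\rho^2/\delta^2)=O(1/\delta)$ cuts. ∎

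### A.4 Selecting a Checkpoint

Suppose that the $M$-th cut of a band empties $E$. Attach the index $j$ to the data of the $j$-th checkpoint. Thus $E_j$ is the set just before that cut, and $e_j=g(w_j)-u_j$. Note that $e_1\in E_1$.

**Lemma 7.** *Using $O(\log(1/\delta))$ estimates of $g$ to accuracy $\delta$, one can find $j$ with $|n_j\cdot e_j-b_j|\le9\delta$.*

*Proof.* Let $\kappa_j$ be $a\zeta$ times the number of moves before checkpoint $j$. Mark checkpoint 1. After each mark $k$, mark the first checkpoint $j$ with $\kappa_j\ge\kappa_k+2\delta$. Add $M+1$ as a final mark.

To test a mark $k\le M$, estimate $e_k$ by $\hat e_k$ to accuracy $\delta$. The mark *passes* if $\operatorname{dist}(\hat e_k,E_k)\le\delta$. Mark 1 passes, and we declare that $M+1$ fails. Binary search finds consecutive marks $k<k'$ such that $k$ passes and $k'$ fails. This step needs no monotonicity of the outcomes.

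We claim that some $j\in[k,k')$ has $|n_j\cdot e_j-b_j|\le3\delta$. Suppose not. We show by induction that
$$d_j:=\operatorname{dist}(e_j,E_j)\le\big(2\delta-(\kappa_j-\kappa_k)\big)_+ .$$
This holds for $j=k$, because $k$ passes.

Assume that it holds for some $j<k'$. Then $n_j\cdot e_j-b_j\le d_j\le2\delta$, so our supposition forces $n_j\cdot e_j<b_j-3\delta$. The point of $E_j$ nearest to $e_j$ therefore survives the cut. In particular, $j<M$. Before the next checkpoint, the error moves by at most $\kappa_{j+1}-\kappa_j$, while the set is enlarged by twice that amount. Hence $d_{j+1}\le(d_j-(\kappa_{j+1}-\kappa_j))_+$, which completes the induction.

It follows that $k'\le M$ and $d_{k'}=0$. Then $k'$ passes, a contradiction.

Every $j\in[k,k')$ satisfies $|e_j-\hat e_k|\le3\delta$. The index in this range that minimizes $|n_j\cdot\hat e_k-b_j|$ therefore has the required property. ∎

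### A.5 Completing the Proof

*Stationarity.* By (1) and claim 4 of Lemma 6, every band is entered with $f(g(w))\le c$. If all bands are crossed, then $f(g(w))\le\delta$, so $(w,0)$ is $(0,O(\delta))$-stationary. Otherwise, Lemmas 6 and 7 and property (S3) show that the output is $(\epsilon,O(\delta))$-stationary.

*Performance.* If all bands are crossed, then $f(g(w))\le\delta<c_0$. An output from a calm band has $f(g(w))\le c+h\le c_0$, by (4). In a short band, $f(u)$ never increases, so the output has $f(g(w))\le c+2\rho\le c_0+O(\delta)$. In each case, (1) gives $\mathcal P(w)\ge\mathcal P(w^0)-O(\delta)$.

*Cost.* Lemmas 4 and 7 give $\tilde O(\sigma_0^2\delta^{-2})$ value calls. By Lemma 6, the path within a window has length at most $7\sqrt\delta/\epsilon$. It therefore has $k\le28L\sqrt\delta/(a\epsilon)$ anchors after the first. By (5), the window costs
$$\tilde O\Big(T^2\big(\sigma^2\epsilon^{-2}+L\sigma\sqrt\delta\,\epsilon^{-3}\big)\Big)$$
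gradient calls. Summing with (2) gives the stated count.

*Probability.* Up to the first failed estimate, the number of estimates is bounded by a fixed polynomial in $L/(\epsilon\delta)$. Take $\tau'$ to be $\tau$ divided by this polynomial, and apply a union bound. ∎

**Smooth links.** Let $\Psi$ be concave, 1-Lipschitz and $L'$-smooth on $\mathbb R^2$, with $L'\ge1$ and no condition on its maximizer. Use $f=\max_S\Psi-\Psi$, $T=1$ and $F_E=f$, and divide each window into $\lceil\sqrt{L'}\rceil$ equal bands. If $\operatorname{gap}_f(\beta,u)\le\delta$, then $|\nabla f(u)-\beta|\le\sqrt{2L'\delta}$, and so
$$\operatorname{gap}_f(\beta,u+e)\le\delta+\sqrt{2L'\delta}\,\rho+L'\rho^2/2\le3\delta .$$
Thus (S3) holds, and $\sum\rho^{-2}=O((L'/\delta)^{3/2})$. The argument above then gives the bounds of Theorem 1 for $\delta\le(2L')^{-3}$, except that the performance guarantee weakens to $\mathcal P(w)\ge\mathcal P(w^0)-O(\sqrt\delta)$.

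## B Surrogates for Calm Bands

Fix a calm band. For an interval $I\subseteq[0,2\pi]$, define
$$A(I)=\{R(\theta,y)\hat\theta:\ \theta\in I,\ |y-c|\le3h\}.$$
Each $\alpha\in A([0,2\pi])$ is the slope of a unique tangent plane $\ell_\alpha\le f$. Put
$$\psi_\theta(v)=\max_{\alpha\in A(\{\theta\})}\ell_\alpha(v).$$
For admissible $u$, let $Q(u)=u+D(2\rho)$, and let $I(u)$ be the set of angles of $\nabla f$ on $Q(u)$. On $Q(u)$ we have $|f-c|\le3h$.

### B.1 Two Geometric Lemmas

**Lemma 8.** *Let $u$ be admissible.*

1. *$I(u)$ is a closed subinterval of $(0,2\pi)$ of length less than $\pi$.*
2. *For $v\in Q(u)$ and $y\in[c-3h,f(v)]$, the set $\{\theta:\psi_\theta(v)\ge y\}$ is a subinterval of $(0,2\pi)$ containing the angle of $\nabla f(v)$.*

*Proof.* Let $v\in Q(u)$, so that $\operatorname{dist}(v,S)\le3\rho$. By the choice of angle $0$, every tangent plane $\ell$ at that angle satisfies
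$$\ell(v)\le f(u^*)+3\rho<c-3h,$$
where the last step uses (4). Hence angle $0$ belongs to neither set.

We also have $\nabla f(v)\cdot(u-u^*)\ge f(v)-f(u^*)-2\rho>0$. The gradient directions on $Q(u)$ therefore form a compact connected subset of an open half-circle. This proves claim 1.

If $\psi_\theta(v)\ge y$, then $\hat\theta\cdot v\ge H(\theta,y)$, because tangent planes are at most $y$ on $\{f\le y\}$. The tangent plane at $x(\theta,y)$ gives the converse. So the set in claim 2 consists of the directions of the convex cone
$$\{\alpha:\ \alpha\cdot(v-x)\ge0\text{ whenever }f(x)\le y\}.$$
This cone contains $\nabla f(v)$. It contains no line, since $\{f\le y\}$ has nonempty interior. Its directions therefore form an arc, and this arc omits angle $0$. ∎

The next lemma shows that, near an admissible point, only one component of the error matters.

**Lemma 9.** *There is an absolute constant $C_1\ge2$ such that, for every admissible $u$, the set $A(I(u))$ lies within distance $C_1\eta$ of a line.*

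*Proof.* Let $I=I(u)$ have length $\mu$. If $\mu\le\eta$, a line through the origin works. Otherwise, put $t=320h\mu/\eta\ge320h$.

By (4) and $\eta<10^{-4}$, the interval $[c-2t,c+2t]$ lies in $(\delta,c_0)$. By (3), its $\nu$-measure is at most $640\eta\mu$. So some $\theta_*$ in the middle third of $I$ satisfies
$$\log\frac{R(\theta_*,c+2t)}{R(\theta_*,c-2t)}\le1920\eta .$$
Choose $v_*\in Q(u)$ with gradient angle $\theta_*$. Put $y_*=f(v_*)$ and
$$q^\pm=\pm\frac{x(\theta_*,y_*\pm t)-v_*}{t},\qquad q=q^+,\qquad\phi(\theta)=\hat\theta\cdot(q^--q^+).$$
The numbers $\hat\theta_*\cdot q^+$ and $\hat\theta_*\cdot q^-$ are the averages of $\lambda(\theta_*,\cdot)$ over $[y_*,y_*+t]$ and $[y_*-t,y_*]$. Consequently,
$$|q|\ge1,\qquad0\le\phi(\theta_*)\le O(\eta)|q|. \tag{6}$$

Let $Z$ be the maximum of $|\lambda(\theta,y)-\hat\theta\cdot q|$ over $\theta\in I$ and $|y-c|\le3h$. Fix such a pair $(\theta,y)$, write $\lambda=\lambda(\theta,y)$, and put
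$$\gamma=H(\theta,y)+\lambda\cdot(y_*-y)-\hat\theta\cdot v_* .$$
Concavity of $H(\theta,\cdot)$ gives
$$\hat\theta\cdot(v_*\pm tq^\pm)\le H(\theta,y_*\pm t)\le\hat\theta\cdot v_*+\gamma\pm t\lambda,$$
and therefore
$$\hat\theta\cdot q^+-\gamma/t\le\lambda\le\hat\theta\cdot q^-+\gamma/t. \tag{7}$$

To bound $\gamma$, choose $v\in Q(u)$ with gradient angle $\theta$. Put $y_v=f(v)$, $\lambda_v=\lambda(\theta,y_v)$ and $\lambda_*=\lambda(\theta_*,y_*)$. We use three facts:

- $H(\theta,y_v)=\hat\theta\cdot v$, and $\lambda(\theta,\cdot)$ stays within $2Z$ of $\lambda_v$ on $[c-3h,c+3h]$.
- Convexity of $f$ gives $\hat\theta_*\cdot(v-v_*)\le\lambda_*(y_v-y_*)$.
- The definition of $Z$ gives $|\lambda_*-\lambda_v|\le\mu|q|+2Z$.

Since $|y_v-y_*|\le|v-v_*|\le4\rho\le4h$, these facts yield
$$\begin{aligned}\gamma&\le\hat\theta\cdot(v-v_*)-\lambda_v(y_v-y_*)+24hZ\\&\le(\hat\theta-\hat\theta_*)\cdot(v-v_*)+(\lambda_*-\lambda_v)(y_v-y_*)+24hZ\\&\le8h\mu|q|+32hZ .\end{aligned}$$
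Thus $\gamma/t\le\Gamma:=\eta|q|/40+Z/10$. By (7), $\phi\ge-2\Gamma$ on $I$.

For $\theta\in I\setminus\{\theta_*\}$, set $\theta'=\theta_*-(\theta-\theta_*)/2\in I$ and $s=|\theta-\theta_*|/2<\pi/3$. The identity
$$\sin(3s)\,\phi(\theta_*)=\sin(s)\,\phi(\theta)+\sin(2s)\,\phi(\theta')$$
gives $\phi(\theta)\le3\phi(\theta_*)+4\Gamma$. This bound also holds at $\theta_*$. Using (7) and (6) again,
$$Z\le3\phi(\theta_*)+5\Gamma\le O(\eta)|q|+Z/2,$$
so $Z=O(\eta)|q|$. Finally, the distance from $\hat\theta/\lambda$ to the line $\{\alpha:\alpha\cdot q=1\}$ is at most $Z/(\lambda|q|)=O(\eta)$. ∎

### B.2 The Construction

*A net of angles.* If $W^+$ contains no atom of $\nu$, it lies in $(\delta,c_0)$. In that case, choose levels $y_-$ and $y_+$ in its lowest and highest subintervals of length $\sqrt\delta$ such that
$$\int_0^{2\pi}(\partial_\theta R(\theta,y_\pm))^2\,d\theta\le T^2 .$$
This is possible by averaging, and $[c-3h,c+3h]\subseteq[y_-,y_+]$. Define
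$$r(\theta)=R(\theta,c+3h)-R(\theta,c-3h),\qquad r_W(\theta)=R(\theta,y_+)-R(\theta,y_-).$$
If $W^+$ contains an atom, set $r_W=0$ instead.

Divide $[0,2\pi]$ into $\lceil2\pi/\eta\rceil$ equal arcs. In the interior of each arc, choose an angle at which both $r$ and $r_W$ are at most three times their averages over the arc. Since $R\le1$, increments of $R$ are at most increments of $\log R$. Summing over the chosen angles and using (3),
$$\sum r(\theta)=O(\eta),\qquad\sum r_W(\theta)=O(\nu(W^+)/\eta). \tag{8}$$
The *net* consists of the chosen angles together with $0$ and $2\pi$.

*Gates and blocks.* Set $\gamma_0=0$. Let $\gamma_{j+1}$ be the largest net angle $\gamma>\gamma_j$ such that $[\gamma_j,\gamma]\subseteq I(u)$ for some admissible $u$. If there is none, let it be the next net angle. Stop at $2\pi$. Call the $\gamma_j$ *gates* and the intervals $B_j=[\gamma_j,\gamma_{j+1}]$ *blocks*.

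By maximality, no $I(u)$ contains three gates. So each $I(u)$ meets at most three blocks.

Each block either has length at most $2\eta$ or lies in some $I(u)$. Hence $A(B_j)$ lies within $C_1\eta$ of a line. Let $n_j$ be a unit direction of this line, and put $\omega_j=\operatorname{diam}A(B_j)$.

*Total weight.* If $W^+$ contains an atom, then $\sum\omega_j=O(1/\eta)=O(\nu(W^+)/\eta)$. Otherwise, $A(B_j)$ lies between the polar graphs of $R(\cdot,y_-)$ and $R(\cdot,y_+)$. Take an endpoint $\gamma$ of $B_j$ other than $0$ and $2\pi$. Then
$$\omega_j\le|B_j|+r_W(\gamma)+\int_{B_j}\big(|\partial_\theta R(\theta,y_-)|+|\partial_\theta R(\theta,y_+)|\big)\,d\theta .$$
By (8) and Cauchy–Schwarz, both cases give $\sum\omega_j=O(T+\nu(W^+)/\eta)$. Moreover,
$$\frac{\nu(W^+)}\eta\le T^2\sqrt\delta\cdot\frac h{C_0T\delta}\le T .$$
Thus $\sum\omega_j\le C_2T$ for an absolute constant $C_2\ge1$ that does not depend on $C_0$. We fix $C_0=20C_2$, so that $\rho\sum\omega_j\le h/20$.

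*Signs.* Call a set *long* if its diameter is at least $20C_1\eta$. Go through the blocks with long $A(B_j)$ in order. Choose the sign of each $n_j$ so that its inner product with the preceding one in this list is nonnegative. The signs for the other blocks are arbitrary.

*The surrogate.* Put $p_j=R(\gamma_j,c)\hat\gamma_j$ and $z_j=s_E(n_j)\,n_j\in D(\rho)$. Define
$$\chi_j(\alpha)=\sum_{i<j}z_i\cdot(p_{i+1}-p_i)+z_j\cdot(\alpha-p_j),$$
$$F_E(u)=\max_j\ \max_{\alpha\in A(B_j)}\{\ell_\alpha(u)+\chi_j(\alpha)\}.$$
This function is convex and 1-Lipschitz. For $\alpha\in A(B_j)$, the coefficient of $s_E(n_i)$ in $\chi_j(\alpha)$ has absolute value at most $\omega_i$. This proves (S1) and shows that $|\chi_j(\alpha)|\le h/20$.

For (S2), recall that every $\ell_\alpha$ is at most $f$. If $|f(u)-c|\le3h$, the tangent plane at $u$ is in the family. If $f(u)>c+3h$, then $\hat\theta\cdot u>H(\theta,c+3h)$ for some $\theta$, and the tangent plane at $x(\theta,c+3h)$ exceeds $c+3h$ at $u$. This proves (S2).

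### B.3 Proof of (S3)

Fix an admissible $u$, and write $I=I(u)$.

*Choosing $n(u)$.* Let $n$ be a unit direction of the line in Lemma 9. Consider the nonempty pieces $X_j=A(I\cap B_j)$, of which there are at most three.

If $X_j$ is long, a diameter of $X_j$ makes an angle of at most $\arcsin(2C_1\eta/\operatorname{diam}X_j)$ with each of the lines directed by $n$ and $n_j$. The angle between these two lines is therefore below $12^\circ$, and it is $O(\eta/\operatorname{diam}X_j)$.

The blocks with long pieces are consecutive in the list used to choose signs. Indeed, a block lying between two of them is contained in $I$, so its set $A(B_j)$ equals its piece. By the sign rule, their vectors $n_j$ are all close to $n$ or all close to $-n$. Choose the sign of $n$ so that the former holds, and set $n(u)=n$. This choice does not depend on $E$.

*Reduction to single planes.* Fix $E$ and $e\in D(\rho)$ with $|n\cdot e-s_E(n)|\le9\delta$. For $\alpha\in A(B_j)$, define the surrogate gap and the true gap by
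$$U_j(\alpha)=F_E(u)-\ell_\alpha(u)-\chi_j(\alpha)\ge0,\qquad Y(\alpha)=f(u+e)-\ell_\alpha(u+e).$$
We will show that
$$Y(\alpha)\le3U_j(\alpha)+O(\delta). \tag{9}$$
This suffices. The function $F_E$ is the maximum of a compact family of affine functions. So any $\beta$ with $\operatorname{gap}_{F_E}(\beta,u)\le\delta$ is a convex combination of their slopes whose average surrogate gap is at most $\delta$. Convexity of $\operatorname{gap}_f(\cdot,u+e)$ and (9) then give (S3).

*Case 1: the angle of $\alpha$ lies in $I$.* Put $z=s_E(n)\,n$. Then $|z_j-z|\le2\rho|n_j-n|$. On every piece, long or not, $|n_j-n|\operatorname{diam}X_j=O(\eta)$. Hence $\chi_j(\alpha)-z\cdot\alpha$ varies by $O(\rho\eta)=O(\delta)$ on $X_j$.

Consecutive pieces share the point $p_{j+1}$, where $\chi_j$ and $\chi_{j+1}$ agree. Also, $(z-e)\cdot\alpha$ varies by $O(\delta)$ on $A(I)$. The component of $z-e$ along $n$ has size at most $9\delta$, and Lemma 9 controls the perpendicular direction.

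There is therefore a number $K$ such that $\chi_j(\alpha)=e\cdot\alpha+K+O(\delta)$ on all pieces. Since $\nabla f(u+e)\in A(I)$, we get $F_E(u)\ge f(u+e)+K-O(\delta)$. Thus
$$Y(\alpha)\le U_j(\alpha)+O(\delta). \tag{10}$$

*Case 2: $f(u)-\ell_\alpha(u)\ge h/2$.* Here $U_j(\alpha)\ge f(u)-\ell_\alpha(u)-h/10$, while $Y(\alpha)\le f(u)-\ell_\alpha(u)+h/10$. This gives (9).

*Case 3: all other planes.* Let $\theta$ be the angle of $\alpha$, and suppose that $\theta>\max I$. The other side is symmetric.

Every $v\in Q(u)$ satisfies $\psi_\theta(v)\ge\ell_\alpha(v)\ge c-3h$. By Lemma 8, the function $\vartheta\mapsto\psi_\vartheta(v)$ is then nonincreasing on $[\max I,\theta]$.

Subdivide this interval at the gates:
$$\max I=\vartheta_0\le\vartheta_1\le\dots\le\vartheta_m=\theta .$$
Here $[\vartheta_i,\vartheta_{i+1}]\subseteq B_{j_i}$ for consecutive blocks $j_0,\dots,j_{m-1}=j$. The last subinterval may be a single point. For $i<m$, set
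$$v_i=u+(3z_{j_i}-e)/2\in Q(u),$$
and let $\alpha_i\in A(\{\vartheta_i\})$ attain $\psi_{\vartheta_i}(v_i)$. Put $\alpha_m=\alpha$.

By the monotonicity just shown, the affine function $\Lambda_i=\ell_{\alpha_i}-\ell_{\alpha_{i+1}}$ is nonnegative at $v_i$. Since $u+z_{j_i}=\frac23v_i+\frac13(u+e)$,
$$\Lambda_i(u+e)\le3\Lambda_i(u+z_{j_i})=3\big(U_{j_i}(\alpha_{i+1})-U_{j_i}(\alpha_i)\big).$$

For $0<i<m$, the two surrogate gaps at the gate $\vartheta_i$ satisfy
$$|U_{j_i}(\alpha_i)-U_{j_{i-1}}(\alpha_i)|=|(z_{j_i}-z_{j_{i-1}})\cdot(\alpha_i-p_{j_i})|\le2\rho\,r(\vartheta_i).$$
By (8), these differences sum to $O(\rho\eta)=O(\delta)$. Telescoping, and applying (10) to $\alpha_0$, we obtain
$$\begin{aligned}Y(\alpha)&=Y(\alpha_0)+\sum_{i<m}\Lambda_i(u+e)\\&\le U_{j_0}(\alpha_0)+3\big(U_j(\alpha)-U_{j_0}(\alpha_0)\big)+O(\delta)\\&\le3U_j(\alpha)+O(\delta).\end{aligned}$$
This proves (9), and with it (S3) and Proposition 5. ∎

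## C Proof of Theorem 2

*Values.* Take $d=1$ and an unknown $\vartheta\in\{-3\delta,3\delta\}$. Set
$$x(w)=\vartheta+\tfrac14\sin w,\qquad g(w)=\big(\tfrac12+x(w),\ \tfrac12-x(w)\big),$$
so that $\mathcal P=\frac12-|x|$. A value call replaces $\vartheta$ by a draw from $\{-\frac14,\frac14\}$ with mean $\vartheta$. The Jacobian does not depend on $\vartheta$.

Let $(w,\alpha)$ be a successful output. From $\mathcal P(w)\ge\mathcal P(0)-\delta$ we get $|x(w)|\le4\delta$, and hence $|\sin w|\le28\delta\le\frac12$. The gradient condition then gives $|\alpha_1-\alpha_2|\le5\epsilon\le\frac12$. Taking $v=(\frac12,\frac12)$ in Definition 1 gives
$$|x(w)|\le\tfrac12|x(w)|+\delta .$$
So $|x(w)|\le2\delta$, and $\sin w$ has the opposite sign to $\vartheta$.

The algorithm therefore identifies $\vartheta$ with probability at least $3/4$. The two laws of a value call have Kullback–Leibler divergence $O(\delta^2)$. The chain rule and Pinsker's inequality show that $\Omega(\delta^{-2})$ value calls are needed.

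*Gradients.* We use the mean-square smooth construction of [1, Section 3]. For small $\epsilon$, it provides a function $F$ and a gradient oracle whose variance and mean-square smoothness constants are at most 1, with the following property. For any zero-respecting algorithm, with probability at least $1/2$, every point supported on the coordinates revealed by the first $c'\epsilon^{-3}$ gradient calls has $|\nabla F|>2\epsilon$. Here $c'>0$ is absolute.

The function $F$ is a rescaled chain function whose absolute value is at most the gap parameter of that construction. We set this parameter to $1/4$.

Let $P=N=\frac12-F$. Taking $v=(1,1)$ in Definition 1 gives $\alpha_1+\alpha_2\ge1-4\delta\ge\frac12$. A stationary pair must therefore have $|\nabla F(w)|\le2\epsilon$. Value calls reveal no new coordinates, so success with probability $3/4$ requires more than $c'\epsilon^{-3}$ gradient calls. ∎
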